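# WHICH MEMBERS OF THE DEFORMED SUPER-HALLEY FAMILY CONVERGE CUBICALLY?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deformed super-Halley iterations with parameter $\lambda\in(0,1]$ are compared at a fixed simple zero of an operator between Banach spaces. Only the first derivative is assumed to satisfy the Lipschitz condition. For each $p\in(2,3]$, it is shown that a local one-step error estimate of order $p$ holds for no member of the family, for exactly one, or for all. The last case is characterized by an expansion of the operator along rays. The parameters that can occur in the second case are determined exactly. For $p=3$ they fill a half-open interval with endpoints approximately $0.584$ and $0.715$. An application to a Hammerstein equation is given.

*2020 Mathematics Subject Classification.* 65J15, 47J25.

*Key words and phrases.* Deformed super-Halley method, Jarratt's method, cubic convergence, necessary and sufficient conditions, Banach spaces.

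## 1. Introduction

Let $F$ be a Fréchet differentiable map from an open subset of a real Banach space $X$ into a real Banach space $Y$. We are concerned with approximating a solution $x^*$ of
$$F(x)=0 \tag{1.1}$$
at which $F'(x^*)$ is invertible. Newton's method converges quadratically near $x^*$ when $F'$ is Lipschitz, and its convergence ball is well understood [14, 15]. The Euler–Halley family [9] reaches order three by using $F''$. Ezquerro and Hernández [7, 8] replaced $F''$ in the super-Halley method by a difference of first derivatives, which gives the following family.

**Algorithm 1.1.** Fix $\lambda\in(0,1]$ and a starting point $x_0$. Put $x_{n+1}=S_\lambda(x_n)$, where
$$\begin{aligned} y&=x-F'(x)^{-1}F(x),\\ H&=\tfrac1\lambda F'(x)^{-1}[F'(x+\lambda(y-x))-F'(x)],\\ S_\lambda(x)&=y-\tfrac12H(I+H)^{-1}(y-x).\end{aligned}$$

The choice $\lambda=2/3$ is Jarratt's method [1, 10]. We say that $S_\lambda$ *has order $p$ at $x^*$* if, for some $C$ and all $x$ near $x^*$, it is defined and
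$$\|S_\lambda(x)-x^*\|\le C\|x-x^*\|^p. \tag{1.2}$$
"Order" always refers to this one-step estimate. It gives $\|x_n-x^*\|\le\rho^{p^n-1}\|x_0-x^*\|$ for $x_0$ near $x^*$, with $\rho=C^{1/(p-1)}\|x_0-x^*\|$.

Ye and Wang [19] proved that every member has order three if $F''$ is Lipschitz. Semilocal theorems of order $2+\theta$ and $1+\theta$ were obtained in [17] and [18] when $F''$, respectively $F'$, is Hölder continuous with exponent $\theta$. These conditions are only sufficient, and the order they give does not depend on $\lambda$. Characterizations of fast convergence are known for Newton, quasi-Newton and fixed point iterations [4, 6, 11], and Newton maps are characterized in [3]. We know of no such result for the present family.

This paper asks which members converge cubically for a *given* operator at a *given* zero. More generally, we study the set
$$\Lambda_p=\{\lambda\in(0,1]: S_\lambda\text{ has order }p\text{ at }x^*\}.$$
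Assume that $F'$ is Lipschitz near $x^*$ and that $2<p\le3$. Theorem 3.4 gives the following answer.

* The set $\Lambda_p$ is empty, a single point, or all of $(0,1]$. In particular, if two members converge cubically, then all do.
* One has $\Lambda_p=(0,1]$ if and only if there is a map $q:X\to Y$, with $q(th)=t^2q(h)$ for $t\ge0$, such that
$$[F'(x^*+h)-F'(x^*)]h=q(h)+O(\|h\|^p)\qquad(h\to0). \tag{R$_p$}$$
* The single point can be any element of a certain set $W_p$, and nothing else. For $p=3$ this set is an interval $[\alpha_3,\gamma_2)$, with $\alpha_3\approx0.584$ and $\gamma_2\approx0.715$.

The hypothesis of [19] implies $(\mathrm R_3)$ with $q(h)=F''(x^*)h^2$, but $(\mathrm R_3)$ does not require $F''$ to exist even at $x^*$. We also show that the first statement fails for $3<p\le4$.

That statement resembles Delsarte's two-radius theorem for harmonic functions [5, 20], except that no pair of parameters has to be excluded. The proofs reduce (1.2) to a convolution equation along each ray issuing from $x^*$. To analyze this equation we borrow Pólya's argument on zeros of finite Fourier transforms [13], the tracking of characteristic roots used for delay equations [2], and an inversion lemma of Wiener–Pitt type [16].

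## 2. Preliminaries

Unless stated otherwise, $2<p\le3$, $\beta=p-2$, and $\Sigma_\beta=\{w\in\mathbb C:0\le\operatorname{Re}w\le\beta\}$. For $\lambda\in(0,1)$ put
$$\mu=1-\lambda,\qquad \ell=-\log\mu,\qquad c=e^\ell-2=\frac{2\lambda-1}{1-\lambda}.$$
Both $\ell\in(0,\infty)$ and $c\in(-1,\infty)$ increase with $\lambda$. The values $\lambda=1/2$ and $2/3$ correspond to $c=0$ and $1$. Define the entire functions
$$N(w)=c+e^{-\ell w}-2\int_0^\ell e^{-wr}dr,\qquad P(w)=\int_0^\ell e^{wr}(2-e^r)\,dr. \tag{2.1}$$
Evaluating the integrals gives
$$N(w)=-(1+w)e^{-\ell w}P(w),\qquad wN(w)=(2+w)e^{-\ell w}-(2-cw). \tag{2.2}$$
Thus $N$ and $P$ have the same zeros in $\operatorname{Re}w>-1$. At such a zero $w=\xi+i\tau$, taking moduli in the second identity yields
$$e^{-2\ell\xi}=\frac{|2-cw|^2}{|2+w|^2}=c^2+\frac{4(1+c)(1-c-c\xi)}{|2+w|^2}. \tag{2.3}$$

**Lemma 2.1.** *For each $p\in[2,3]$ there is exactly one $\lambda=\gamma_p\in(0,1)$ for which $P(p-2)=0$. The function $p\mapsto\gamma_p$ is continuous and strictly decreasing, and $\gamma_3=2/3$. For each $\lambda$, the function $P$ has at most one real zero, and that zero is simple. For $p>2$, there is a zero in $(0,\beta]$ if and only if $\gamma_p\le\lambda<\gamma_2$.*

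*Proof.* Fix $\xi\in[0,1]$. As a function of $\ell$, the number $P(\xi)$ starts from $0$ and increases on $(0,\log2)$. It then has negative derivative and tends to $-\infty$. So it changes sign once, at a point depending continuously on $\xi$. For fixed $\ell$ and real $\xi$,
$$\frac{d}{d\xi}\big(2^{-\xi}P(\xi)\big)=\int_0^\ell(r-\log2)\,e^{\xi(r-\log2)}(2-e^r)\,dr<0.$$
This gives the monotonicity of $\gamma_p$ and the uniqueness and simplicity of a real zero. It also shows that there is a zero in $(0,\beta]$ exactly when $P(0)>0\ge P(\beta)$. Finally, $P(1)=(1-c^2)/2$. □

By (2.2), for $2<p\le3$ the number $\gamma_p$ is the root in $(0,1)$ of
$$2\lambda(p-1)=p\,[1-(1-\lambda)^{p-1}]. \tag{2.4}$$
Since $P(0)=2\ell-1-c$, the number $\gamma_2\approx0.7153$ is the root of $\lambda+2(1-\lambda)\log(1-\lambda)=0$.

**Lemma 2.2.** *Let $P(\xi+i\tau)=0$ with $0\le\xi\le1$ and $\tau>0$. Then $0<c\le1$ and $\tau>\pi/\log2>9/2$. If $c<1$, then $\xi>0$.*

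*Proof.* Put $w=\xi+i\tau$ and $k(r)=e^{\xi r}(2-e^r)$. Then $k'(r)<0$ for $r>0$. If $c\le0$, then $k(\ell)\ge0$, and integration by parts gives
$$\operatorname{Re}\big(i\tau P(w)\big)=k(\ell)\cos\tau\ell-k(0)+\int_0^\ell|k'(r)|\cos\tau r\,dr<0.$$
Hence $c>0$. Next,
$$0=\operatorname{Im}\big(2^{-i\tau}P(w)\big)=\int_0^\ell k(r)\sin\big(\tau(r-\log2)\big)\,dr .$$
The integrand is negative almost everywhere unless
$$\tau\max\{\log2,\ \log(1+c/2)\}>\pi. \tag{2.5}$$
So (2.5) holds, and $\tau>\pi/\log2$ if $c\le2$.

Suppose that $c\ge3/2$. By (2.3), $|2-cw|\le|2+w|$, that is, $|w|^2\le4\xi/(c-1)$. Thus $\tau\le2/(c-1)$. It follows that $\tau\log2\le4\log2<\pi$ and $\tau\log(1+c/2)\le c/(c-1)\le3$, contrary to (2.5).

Suppose that $1<c<3/2$. Then $|2+w|^2>24$, and (2.3) gives
$$e^{-2\ell\xi}>c^2-\frac{c^2-1}{6}-\frac{c(1+c)\xi}{6}>1-\frac{5\xi}8 .$$
But $e^{-2\ell\xi}\le9^{-\xi}\le1-8\xi/9$ by convexity. Therefore $c\le1$.

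If $c<1$, then $|2-ic\tau|<|2+i\tau|$, so (2.3) excludes $\xi=0$. □

**Lemma 2.3.** *There is $\alpha_p\in(1/2,2/3)$ such that $N$ has a nonreal zero in $\Sigma_\beta$ if and only if $\alpha_p\le\lambda\le2/3$. If $\lambda<\alpha_p$, then $|c|<e^{-\beta\ell}$. Moreover, $\alpha_p\to2/3$ as $p\downarrow2$.*

*Proof.* Zeros occur in conjugate pairs, so we consider $\tau>0$. By Lemma 2.2 we need only treat $0<c\le1$. For $c=1$, (2.2) shows that $i\tau_0$ is a zero if
$$\tau_0\log3-2\arctan(\tau_0/2)=2\pi, \tag{2.6}$$
and this equation has a positive root. Let $E$ be the set of $c\in(0,1)$ for which there is a nonreal zero in $\Sigma_\beta$.

*Step 1: zeros move to the left as $c$ increases.* Using principal logarithms, put
$$\Phi(w,c)=w\log(2+c)+\log(2-cw)-\log(2+w).$$
The nonreal zeros in $\Sigma_1$ are the nonreal solutions of $\Phi\in2\pi i\mathbb Z$. We have
$$\Phi_w=\ell-\frac{2(1+c)}{(2-cw)(2+w)},\qquad \Phi_c=-\frac{cw(1+w)}{(2+c)(2-cw)},$$
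and hence
$$-\frac{\Phi_w}{\Phi_c}=\frac{2+c}{c}\left[-\frac{c\ell}{1+w}+\frac{2}{w(1+w)}\Big(\ell-\frac{1+c}{2+w}\Big)\right].$$
Let $0\le\xi\le1$, $\tau\ge9/2$ and $0<c\le1$. The first term in the bracket has negative real part. The number $w(1+w)$ makes an angle of at most $3/\tau<\pi/4$ with the negative real axis. Since $|(1+c)/(2+w)|\le4/9<\ell/\sqrt2$, the factor in parentheses makes an angle less than $\pi/4$ with the positive real axis. So the second term also has negative real part. Consequently, in this region,
$$\Phi_w\ne0,\qquad\operatorname{Re}(-\Phi_c/\Phi_w)<0. \tag{2.7}$$

Let $c_1\in E$. By the implicit function theorem, a zero at $c_1$ continues to a branch $w(c)$, $c\ge c_1$, whose real part decreases. By Lemma 2.2, the branch satisfies $\xi>0$ and $\tau>\pi/\log 2$ as long as $c<1$. Since $\Phi$ is constant along it, $\tau$ stays bounded. The branch therefore remains in a compact set where (2.7) holds, and it extends to every $c<1$. Hence $[c_1,1)\subset E$.

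*Step 2: $E$ is not empty.* Let $c_0\in(0,1)$ solve $c_0(2+c_0)^\beta=1$, and take $c=c_0$. As $n\to\infty$, the functions $N(w+2\pi in/\ell)$ converge locally uniformly to $c+e^{-\ell w}$, which vanishes at $\beta+i\pi/\ell$. By Hurwitz's theorem, $N$ has zeros $\xi_n+i\tau_n$ with $\xi_n\to\beta$ and $\tau_n\to\infty$.

The function $u-\log(2+u^2)$ is increasing and is negative at $u=1$, so $\ell>\sqrt c$. Also $\beta\ell=\log(1/c)\le(1-c)/\sqrt c$. Together these give $1-c-c\beta>0$. For large $n$, (2.3) now yields $e^{-\ell\xi_n}>c=e^{-\ell\beta}$, so that $0<\xi_n<\beta$. Such a zero persists when $c$ decreases slightly. Thus $\bar c:=\inf E<c_0$.

*Step 3: the endpoint.* Fix $c'\in(\bar c,c_0)$. For $0\le c\le c'$ and $w\in\Sigma_\beta$,
$$|c+e^{-\ell w}|\ge(2+c')^{-\beta}-c'>0,\qquad N(w)=c+e^{-\ell w}+O(1/|w|).$$
So the zeros in $\Sigma_\beta$ are bounded uniformly in these $c$. Letting $c\downarrow\bar c$, we obtain a zero for $c=\bar c$ with $\tau\ge9/2$. Lemma 2.2 gives $\bar c>0$. Thus $E=[\bar c,1)$, and we set $\alpha_p=(1+\bar c)/(2+\bar c)$.

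If $0\le c<\bar c$, then $c<e^{-\beta\ell}$ because $c<c_0$. If $-1<c<0$, then $|c|(2+c)<1$, and so $|c|<e^{-\ell}\le e^{-\beta\ell}$.

Finally, fix $c\in(0,1)$. For small $\beta$ we have $c<e^{-\beta\ell}$, so $\Sigma_\beta$ contains only finitely many zeros. No nonreal zero lies on the imaginary axis, and hence none lies in $\Sigma_\beta$ once $\beta$ is small enough. This proves $\alpha_p\to2/3$. □

We can now define
$$W_p=[\alpha_p,\,2/3]\cup[\gamma_p,\,\gamma_2),\qquad\text{so that}\quad W_3=[\alpha_3,\gamma_2). \tag{2.8}$$
By Lemmas 2.1 and 2.3, $\lambda\in W_p$ if and only if $N$ has a zero in $\Sigma_\beta\setminus\{0\}$.

**Remark 2.4.** The number $\alpha_3$ is found as follows. At $\lambda=\alpha_3$ the nonreal zeros in $\Sigma_1$ lie on the line $\xi=1$, since otherwise they would persist for smaller $\lambda$. On this line (2.3) reads
$$\tau^2=\frac{(1-c)(7-c^2)}{(1+c)(1-2c-c^2)},\qquad 0\le c<\sqrt2-1,$$
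which defines an increasing function $\tau(c)$. Then $\Phi(1+i\tau(c),c)=i\Theta(c)$, where
$$\Theta(c)=\tau\log(2+c)-\arctan\frac\tau3-\arctan\frac{c\tau}{2-c}.$$
At a zero, $\Theta$ is a positive multiple of $2\pi$, by Lemma 2.2. Also $\Theta<2\pi$ wherever $\tau\le9/2$, and (2.7) gives $\Theta'\neq0$ wherever $\tau\ge9/2$. Hence $\bar c$ is the unique root of $\Theta=2\pi$. The values $\Theta(0.403)\approx5.97$ and $\Theta(0.404)\approx6.33$ give $0.5838<\alpha_3<0.5841$.

The last lemma is a weighted inversion theorem of the kind proved in [16]. We include a direct proof.

**Lemma 2.5.** *Suppose that $c>1$ or $|c|<e^{-\beta\ell}$. Let $k\in C^1[0,\ell]$ be real, and suppose that*
$$n(w)=c+e^{-\ell w}+\int_0^\ell k(r)e^{-wr}dr$$
*has no zero in $\Sigma_\beta$. Let $j:[0,\infty)\to X$ be continuous, with $\|j(s)\|\le M$ and*
$$\Big\|c\,j(s)+j(s+\ell)+\int_0^\ell k(r)j(s+r)\,dr\Big\|\le Me^{-\beta s}\qquad(s\ge0).$$
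*Then $\|j(s)\|\le CMe^{-\beta s}$, where $C$ is independent of $j$ and $M$.*

*Proof.* Let $\mathcal M$ be the convolution algebra of real measures $\eta$ on $\mathbb R$ with finite norm $\int\max(1,e^{-\beta r})\,d|\eta|(r)$. Write $\hat\eta(w)=\int e^{-wr}d\eta(r)$. Put $\nu_0=c\delta_0+\delta_\ell$ and $\nu=\nu_0+k\mathbf 1_{[0,\ell]}\,dr$, so that $\hat\nu=n$. Since $\|\delta_\ell\|=1$ and $\|\delta_{-\ell}\|=e^{\beta\ell}$, a Neumann series inverts $\nu_0$ in $\mathcal M$.

With $n_0=\hat\nu_0$ and $\kappa=n-n_0$, we have
$$\frac1n=\frac1{n_0}-\frac{\kappa}{n_0^2}+m,\qquad m=\frac{\kappa^2}{n_0^2\,n}.$$
The first two terms are transforms of elements of $\mathcal M$. Integration by parts gives $\kappa=O(1/|w|)$ in vertical strips. So $n_0$ and $n$ are bounded away from zero in some strip $-\varepsilon\le\operatorname{Re}w\le\beta+\varepsilon$. There $m$ is holomorphic and $O((1+|w|)^{-2})$. Hence
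$$f(r)=\frac1{2\pi}\int_{\mathbb R}m(\xi+i\tau)e^{(\xi+i\tau)r}d\tau$$
is real and independent of $\xi\in[-\varepsilon,\beta+\varepsilon]$, and $|f(r)|\le C\min(e^{-\varepsilon r},e^{(\beta+\varepsilon)r})$. Thus $f\,dr\in\mathcal M$, and its transform is $m$ by Fourier inversion. We conclude that $\eta*\nu=\delta_0$ for some $\eta\in\mathcal M$.

Extend $j$ by zero to $s<0$, and put $u(s)=\int j(s+r)\,d\nu(r)$. This function vanishes for $s<-\ell$ and satisfies $\|u(s)\|\le CMe^{-\beta s}$ on $\mathbb R$. By Fubini's theorem, $j(s)=\int u(s+r)\,d\eta(r)$. Therefore $\|j(s)\|\le CM\|\eta\|e^{-\beta s}$. □

## 3. Order of convergence of the algorithm

In this section we assume that $F(x^*)=0$, that $F'(x^*)$ is invertible, and that for some $K,r_0>0$
$$\|F'(x^*)^{-1}[F'(x)-F'(x')]\|\le K\|x-x'\|\quad\text{for all }x,x'\in\mathbf B(x^*,r_0), \tag{3.1}$$
where $\mathbf B(x^*,r_0)$ is the open ball. Replacing $F$ by $F'(x^*)^{-1}F(x^*+\cdot)$ affects neither (1.2) nor $(\mathrm R_p)$. In the lemmas and proofs we therefore take $Y=X$, $x^*=0$ and $F'(0)=I$. For $\lambda\in(0,1]$ and $\mu=1-\lambda$, define
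$$D_\lambda(x)=F'(x)x-F(x)-\frac1{2\lambda}[F'(x)-F'(\mu x)]x. \tag{3.2}$$
This depends only on the restriction of $F$ to the ray through $x$.

**Lemma 3.1.** *Let $t=\|x\|<\min\{r_0,1/(4K)\}$. Then $S_\lambda(x)$ is defined, and*
$$\tfrac12\big(\|D_\lambda(x)\|-K^2t^3\big)\le\|S_\lambda(x)\|\le3\big(\|D_\lambda(x)\|+K^2t^3\big).$$
*Hence every member has order two. For $2<p\le3$, one has $\lambda\in\Lambda_p$ if and only if $D_\lambda(x)=O(\|x\|^p)$.*

*Proof.* By (3.1) and the Banach lemma, $\|F'(x)^{-1}\|\le4/3$. Since $F'(x)y=F'(x)x-F(x)$ has norm at most $Kt^2/2$,
$$\|y\|\le\tfrac23Kt^2\le\tfrac16t,\qquad\|y-x\|\le\tfrac76t.$$
Put $z=\mu x+\lambda y$, so that $\|z\|\le t$, and put
$$A=F'(x)(I+H)=F'(x)+\tfrac1\lambda[F'(z)-F'(x)].$$
Then $\|A-F'(x)\|\le\frac76Kt$ and $\|A-I\|\le\frac{13}{24}$. Thus $\|A\|\le2$ and $\|A^{-1}\|\le3$, and
$$S_\lambda(x)=y-\tfrac12A^{-1}[A-F'(x)](y-x).$$
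Multiplying by $A$ and rearranging, we get
$$AS_\lambda(x)=D_\lambda(x)+\frac12[A-F'(x)]y+\frac1{2\lambda}[F'(z)-F'(\mu x)]x. \tag{3.3}$$
The last two terms have total norm at most $\frac{13}{12}Kt\|y\|\le K^2t^3$. This proves the two inequalities. Order two follows from $\|D_\lambda(x)\|\le Kt^2$. □

For a unit vector $v$ and $t=e^{-s}<r_0$, put
$$\varphi(t)=F(tv)-tv,\qquad b(s)=\frac{\varphi(t)}{t^2},\qquad j(s)=-b'(s)=\frac{\varphi'(t)}t-2b(s).$$
By (3.1), $\|b\|\le K/2$ and $\|j\|\le2K$. All $O$-estimates involving these functions are understood as $s\to\infty$, *uniformly in $v$*. For $\lambda<1$ define
$$T_\lambda j(s)=c\,j(s)+j(s+\ell)-2\int_0^\ell j(s+r)\,dr. \tag{3.4}$$
By (2.1), $T_\lambda e^{-ws}=N(w)e^{-ws}$.

**Lemma 3.2.** *The following assertions hold.*

(i) *For $\lambda<1$, one has $\lambda\in\Lambda_p$ if and only if $T_\lambda j=O(e^{-\beta s})$.*

(ii) *The conditions $1\in\Lambda_p$, $j=O(e^{-\beta s})$ and $(\mathrm R_p)$ are equivalent.*

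*Proof.* By (3.2),
$$D_\lambda(tv)=t\varphi'(t)-\varphi(t)-\frac t{2\lambda}[\varphi'(t)-\varphi'(\mu t)].$$
Insert $\varphi'(t)=t(j(s)+2b(s))$, $\varphi'(0)=0$ and $b(s+\ell)-b(s)=-\int_0^\ell j(s+r)\,dr$. This gives
$$D_\lambda(tv)=\frac{\mu t^2}{2\lambda}\,T_\lambda j(s)\quad(\lambda<1),\qquad D_1(tv)=\frac{t^2}2\,j(s).$$
Lemma 3.1 now yields (i) and the first equivalence in (ii).

If $j=O(e^{-\beta s})$, then $b$ has a limit $b_\infty(v)$, and $b-b_\infty(v)=O(e^{-\beta s})$. So $t\varphi'(t)=2t^2b_\infty(v)+O(t^p)$, which is $(\mathrm R_p)$ with $q(tv)=2t^2b_\infty(v)$. Conversely, $(\mathrm R_p)$ gives $\varphi'(t)=tq(v)+O(t^{1+\beta})$. Integration gives $b=\frac12q(v)+O(t^\beta)$, whence $j=O(t^\beta)$. □

To compare two members, we start them on the same ray so that they sample $F'$ at the same auxiliary point, to leading order. This sample then cancels.

**Lemma 3.3.** *If $\Lambda_p$ contains two numbers $\lambda_1<\lambda_2$ in $[1/2,1)$, then $(\mathrm R_p)$ holds.*

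*Proof.* Let $c_i,\ell_i$ correspond to $\lambda_i$, and put $\delta=\ell_2-\ell_1$. By Lemma 3.2(i),
$$T_{\lambda_2}j(s)-T_{\lambda_1}j(s+\delta)=c_2\,j(s)-c_1\,j(s+\delta)-2\int_0^\delta j(s+r)\,dr=O(e^{-\beta s}).$$
Let $J(s)=\sup_{s'\ge s}\|j(s')\|$, which is finite. Since $c_1\ge0$, we obtain
$$c_2J(s)\le(c_1+2\delta)J(s)+Ce^{-\beta s}.$$
Because $\ell_1\ge\log2$,
$$c_2-c_1-2\delta=\int_{\ell_1}^{\ell_2}(e^r-2)\,dr>0 .$$
Hence $J=O(e^{-\beta s})$, and Lemma 3.2(ii) applies. □

We can now prove the main result.

**Theorem 3.4.** *Suppose that $F(x^*)=0$, $F'(x^*)$ is invertible and (3.1) holds. Let $2<p\le3$, and let $W_p$ be given by (2.8).*

(i) *If $(\mathrm R_p)$ holds, then $\Lambda_p=(0,1]$.*

(ii) *If $(\mathrm R_p)$ fails, then either $\Lambda_p=\emptyset$ or $\Lambda_p=\{\lambda\}$ for some $\lambda\in W_p$.*

(iii) *For every $\lambda\in W_p$ there is a real function of one variable that satisfies the hypotheses and has $\Lambda_p=\{\lambda\}$.*

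*Proof.* (i) If $j=O(e^{-\beta s})$, then $T_\lambda j=O(e^{-\beta s})$ for each $\lambda<1$. The assertion follows from Lemma 3.2.

(ii) We show that $(\mathrm R_p)$ holds whenever $\Lambda_p$ contains some $\lambda\notin W_p$. Since $W_p\subset(1/2,1)$, Lemma 3.3 then completes the proof.

The case $\lambda=1$ is Lemma 3.2(ii). Let $\lambda<1$, so that $T_\lambda j=O(e^{-\beta s})$. Either $\lambda>2/3$ and $c>1$, or $\lambda<\alpha_p$ and $|c|<e^{-\beta\ell}$ by Lemma 2.3. If $\lambda\ne\gamma_2$, then $N$ has no zero in $\Sigma_\beta$. After a translation in $s$, Lemma 2.5 with $k=-2$ gives $j=O(e^{-\beta s})$, which is $(\mathrm R_p)$.

Let $\lambda=\gamma_2$. The only zero of $N$ in $\Sigma_\beta$ is then the simple zero $w=0$, and $T_\lambda$ annihilates constants. Put $B=T_\lambda b$. Since $B'=-T_\lambda j=O(e^{-\beta s})$, we have $B=B_\infty+O(e^{-\beta s})$ for some $B_\infty=B_\infty(v)$. Subtracting the constant $b(s)$ in the definition of $B(s)$ gives
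$$B(s)=b(s+\ell)-b(s)-2\int_0^\ell[b(s+r)-b(s)]\,dr=\int_0^\ell(2\ell-2r-1)\,j(s+r)\,dr.$$
As $b$ is bounded, the middle expression shows that the integrals of $B$ over intervals are bounded. Hence $B_\infty=0$, and $T_\lambda j+B=O(e^{-\beta s})$.

The sum $T_\lambda j+B$ has the form in Lemma 2.5, with $k(r)=2\ell-2r-3$. Testing with $j=e^{-ws}$ and $b=e^{-ws}/w$ shows that $n(w)=(1+w)N(w)/w$. This function has no zero in $\Sigma_\beta$. So again $j=O(e^{-\beta s})$.

(iii) Choose a zero $w\in\Sigma_\beta\setminus\{0\}$ of $N$. Put $f(0)=0$ and, for small $x\neq0$,
$$f(x)=\begin{cases}x+\operatorname{Re}\big(|x|^{2+w}\big),&\operatorname{Re}w<\beta,\\[2pt] x+\operatorname{Re}\big(|x|^{2+w}\big)\log|x|,&\operatorname{Re}w=\beta.\end{cases}$$
Then $f$ is $C^1$, $f'(0)=1$, and $f''$ is bounded on a punctured neighborhood of $0$. So (3.1) holds. For $v=\pm1$ we have, in the two cases respectively,
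$$j(s)=\operatorname{Re}(we^{-ws}),\qquad j(s)=\operatorname{Re}\big((1-ws)e^{-ws}\big).$$
Neither function is $O(e^{-\beta s})$, so $(\mathrm R_p)$ fails. On the other hand, $T_\lambda e^{-ws}=0$ and $T_\lambda(se^{-ws})=-N'(w)e^{-ws}$. Thus $T_\lambda j=O(e^{-\beta s})$ in both cases, and $\lambda\in\Lambda_p$. By (ii), $\Lambda_p=\{\lambda\}$. □

It follows that Jarratt's method is the only member that can have order three while the others have no order above two.

**Corollary 3.5.** *Under the hypotheses of Theorem 3.4, if a member with $\lambda\ne2/3$ has some order greater than two, then there is $p>2$ such that all members have order $p$. In contrast, let $\tau_0\approx8.14$ solve (2.6), and let*
$$f(x)=x+x^2\cos(\tau_0\log|x|),\qquad f(0)=0.$$
*At $x^*=0$, Jarratt's method has order three, and no other member has any order greater than two.*

*Proof.* By Lemmas 2.1 and 2.3, a fixed $\lambda\ne2/3$ lies outside $W_p$ for all $p$ close to $2$. The first statement follows from Theorem 3.4(i) and (ii). For the second, the proof of Theorem 3.4(iii) with $w=i\tau_0$ applies to every $p\in(2,3]$. □

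**Remark 3.6.** The restriction $p\le3$ is necessary. Take $f(x)=x-x|x|$, which satisfies (3.1) and $(\mathrm R_3)$ although $f''(0)$ does not exist. Here $D_\lambda=0$. For small $x>0$ we have $y=-x^2/(1-2x)<0$. If $\lambda<1$, then $z>0$ and (3.3) gives $AS_\lambda(x)=-y^2$. If $\lambda=1$, it gives $AS_1(x)=2xy+y^2\sim-2x^3$. Since $f$ is odd, $\Lambda_p=(0,1)$ for $3<p\le4$.

**Remark 3.7.** Since $\|H\|=O(\|x-x^*\|)$, replacing $(I+H)^{-1}$ by $(I+\theta H)^{-1}$ changes one step by $O(\|x-x^*\|^3)$. Theorem 3.4 and Corollary 3.5 therefore hold, with the same sets $W_p$, for the deformed Euler–Halley iterations (cf. [17, 18]) with any fixed real $\theta$.

## 4. Application to a Hammerstein equation with a power nonlinearity

The case of a single cubic member occurs for ordinary power nonlinearities. Let $2<m<3$ and $l\in C[0,1]$. Let $G(s,t)=\min(s,t)-st$ be the Green function of $-x''$ with Dirichlet conditions. Equip $X=Y=C[0,1]$ with the maximum norm, and consider the Hammerstein operator (cf. [12])
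$$[F(x)](s)=x(s)-l(s)-\int_0^1G(s,t)|x(t)|^m\,dt. \tag{4.1}$$
Its derivative is Lipschitz on bounded sets. Since $\max_s\int_0^1G(s,t)\,dt=1/8$, the operator $F'(x^*)$ is invertible if, for instance, $m\|x^*\|^{m-1}<8$.

**Theorem 4.1.** *Let $x^*$ be a zero of (4.1) with $F'(x^*)$ invertible. Put $Z=\{t:x^*(t)=0\}$, and suppose that*
$$\int_{[0,1]\setminus Z}|x^*(t)|^{m-3}dt<\infty. \tag{4.2}$$

(i) *If $Z$ has measure zero, then every member of Algorithm 1.1 has order three at $x^*$.*

(ii) *If $Z$ has positive measure, then the member $\lambda=\gamma_m$ has order three at $x^*$. Every other member has order $m$ and no higher order.*

*Proof.* Let $g(u)=|u|^m$ and
$$e(u,\eta)=g'(u+\eta)\eta-g(u+\eta)+g(u)-\frac{\eta}{2\lambda}[g'(u+\eta)-g'(u+\mu\eta)].$$
The quantity (3.2) for the normalized operator satisfies
$$[F'(x^*)D_\lambda(h)](s)=-\int_0^1G(s,t)\,e(x^*(t),h(t))\,dt.$$
For $u=0$ we have
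$$e(0,\eta)=\sigma|\eta|^m,\qquad \sigma=m-1-\frac{m(1-\mu^{m-1})}{2\lambda}.$$
By (2.4), and since $\sigma=m/2-1\neq0$ at $\lambda=1$, the number $\sigma$ vanishes exactly when $\lambda=\gamma_m$.

For $u\ne0$ we claim that $|e(u,\eta)|\le C|u|^{m-3}|\eta|^3$. If $|\eta|\le|u|/2$, this follows from Taylor's formula, because $e$ vanishes when $g$ is replaced by a quadratic polynomial. If $|\eta|>|u|/2$, it follows from $|e(u,\eta)|\le C|\eta|^m$ and $m<3$. Hence, by (4.2),
$$[F'(x^*)D_\lambda(h)](s)=-\sigma\int_ZG(s,t)|h(t)|^m\,dt+O(\|h\|^3)$$
uniformly in $s$. The first term vanishes if $\sigma=0$ or $Z$ is null. Otherwise it is $O(\|h\|^m)$, and for constant $h$ its norm is a fixed positive multiple of $\|h\|^m$. Lemma 3.1 gives both assertions. □

For example, take $m=5/2$ and choose $l$ so that $x^*(t)=\max(t-\frac12,0)$ is a solution. Then Theorem 4.1(ii) applies. With $u=(1-\lambda)^{-1/2}$, equation (2.4) becomes $(u-1)(u^2+u-5)=0$. The only member of order three is therefore
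$$\lambda=\frac{39-\sqrt{21}}{50}\approx0.6883 .$$
Every other member, including Jarratt's method, has order $5/2$ and no higher order.
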